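\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Approximation Schemes for the Maximum Likelihood\\ Toeplitz Covariance under Bounded Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textit{Abstract:} We give global guarantees for fitting a Toeplitz covariance to a positive definite $N\times N$ matrix $R$ by minimum reverse cross entropy, that is, by Gaussian maximum likelihood. Suppose that $T_0\preceq R\preceq\kappa T_0$ for some Toeplitz $T_0$, and that $R$ has condition number $\chi$. A deterministic algorithm comes within a factor $1+\eps$ of the minimum cross entropy in time $\exp\{(\kappa\log(N\chi)/\eps)^{O(1)}\}$, times a polynomial in the input length. For fixed $\kappa$ and $\eps$ this is quasi-polynomial, even when $\chi$ grows polynomially with $N$. For fixed $\chi$ and $\eps$, a second algorithm comes within $\eps$ nats per sensor in polynomial time. Under the Exponential Time Hypothesis, for each fixed bound $\chi>2$, the best additive error attainable in polynomial time is $N/(\log N)^{\Theta(1)}$.

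\medskip
\noindent\textit{Key words and phrases:} Approximation Scheme, Array Beamforming, Maximum Likelihood, Minimum Cross Entropy, Toeplitz Covariance
\end{quotation}

\section{Introduction}

Uncorrelated plane waves on a uniform line array have a Toeplitz covariance matrix, as does any stationary time series. Burg, Luenberger and Wenger [2] posed the problem of finding the most likely such matrix, and Gray, Anderson and Sim [3] studied structured estimates in beamforming. Liou and Musicus [1] considered both the cross entropy (CE) criterion and the reverse cross entropy (RCE) criterion, which is maximum likelihood. For an uncalibrated array they solved both problems by one eigenvector computation. When the Toeplitz structure is imposed, the CE problem is convex but the RCE problem is not. The usual methods seek stationary points [4,5] or are justified by large sample limits [6]. The global results we know of require many samples drawn from the model itself [7], or data within whitened Frobenius distance $1/4$ of the model [8].

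In this paper we approximate the global RCE optimum to any fixed relative accuracy, in quasi-polynomial time, for every polynomially conditioned matrix that lies within a constant factor of some Toeplitz matrix. The constant may be large, and no statistical assumption is made. Section 2 defines the problem. Section 3 presents two algorithms, together with a lower bound showing that their cost cannot be polynomial in the accuracy. The derivations are in the appendices. They borrow the low rank block structure of Cauchy kernels from multipole methods and fast Toeplitz solvers [9,10], and the use of low rank truncation in optimization from [11]. Low rank structure in the Fourier domain is used in [12] to evaluate Toeplitz likelihoods.

\section{Problem Statement}

Let $p=N(0,R)$ be the observed density, where $R\succ0$ is $N\times N$ and $N\ge2$. Let $\cT$ be the set of positive definite Toeplitz matrices, real symmetric for real data and Hermitian for complex data. For $q_T=N(0,T)$ with $T\in\cT$, the two criteria are
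\begin{align*}
\text{CE:}&\quad H(q_T,p)=\xi\{\tr(R^{-1}T)-N-\log|R^{-1}T|\},\\
\text{RCE:}&\quad H(p,q_T)=\xi\{\tr(T^{-1}R)-N-\log|T^{-1}R|\},
\end{align*}
with $\xi=1/2$ in the real case and $\xi=1$ in the complex case. All our results hold in both cases. Write $H(p,q_T)=\xi D(T)$. Then
\begin{equation}
D(T)=F(T)-N-\log|R|=\sum_i g(\lambda_i),\qquad F(T)=\log|T|+\tr(T^{-1}R),
\end{equation}
where the $\lambda_i$ are the eigenvalues of $T^{-1}R$ and
\begin{equation}\label{g}
g(x)=x-1-\log x\ \ge\ \frac{(x-1)^2}{2\max(1,x)}.
\end{equation}
The sublevel sets of $D$ are compact, so a minimizer $T_*\in\cT$ exists. Put $D_*=D(T_*)$. The function $F$ is convex on $\{T\preceq 2R\}$ [7], but $T_*$ need not lie in this region.

Two numbers describe the data. The \emph{dynamic range} $\chi$ is the condition number of $R$. The \emph{mismatch} is
\begin{equation}
\kappa=\min\{k:\ T_0\preceq R\preceq kT_0\text{ for some }T_0\in\cT\}\le\chi .
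\end{equation}
Scale $R$ so that $I\preceq R\preceq\chi I$. Comparing $T_*$ with its own multiples and with $\chi I$ gives
\begin{equation}\label{basic}
\tr(T_*^{-1}R)=N,\qquad T_*\succeq I/N,\qquad D_*\le\log|T_*|\le N\log\chi .
\end{equation}
The input is rational and has $b$ bits, and running times count bit operations. The scaling and a matrix $T_0$ can be found in polynomial time [13] if $\chi$ and $\kappa$ are allowed to double, which affects none of our bounds. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. Constants in $O(\cdot)$ are absolute.

\section{Application to Array Beamforming}

A uniform line array has response $a(\theta)=N^{-1/2}(1,e^{i\theta},\dots,e^{i(N-1)\theta})^T$. With this response and white noise, the source model of [1] becomes
\begin{equation}
T=\sum_{j=1}^{P}\Lambda_j\,a(\theta_j)a(\theta_j)^H+\sigma^2I,\qquad P<N .
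\end{equation}
By Carath\'eodory's theorem [14], these are exactly the positive definite Hermitian Toeplitz matrices. Minimizing $D$ therefore fits the number of sources, their directions and powers, and the noise level jointly.

\medskip\noindent\textbf{RCE POLE SWEEP ALGORITHM}
\begin{enumerate}
\item Find $T_0$, and find $N$ directions whose responses are orthogonal with respect to $T_0^{-1}$. Whiten $R$ by expressing it in this basis of beams.
\item Sort the beams by direction and split them recursively into groups. At each split, keep only the leading singular terms of the covariance between the two groups.
\item Describe $T$ by the gain and poles of its maximum entropy spectrum, restricted to a grid. Minimize the truncated objective, plus a small penalty, by a dynamic program that sweeps once through the directions.
\item Also minimize $F$ over the Toeplitz matrices with $R/4\preceq T\preceq2R$, if there are any. Return the better answer.
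\end{enumerate}

\begin{theorem}\label{main}
For every $R\succ0$ and $0<\eps<1$, the pole sweep algorithm returns $\hat T\in\cT$ with
\[
H(p,q_{\hat T})\le(1+\eps)\min_{T\in\cT}H(p,q_T)
\]
in time $b^{O(1)}\exp\{(\kappa\log(N\chi)/\eps)^{O(1)}\}$.
\end{theorem}

The minimum is over all of $\cT$, with no bound on the competing matrix. The dynamic range enters the exponent only through its logarithm. For example, suppose the true field consists of any number of uncorrelated plane waves, at any spacing, plus noise with an unknown and unstructured covariance between $\sigma^2I$ and $\kappa_0\sigma^2I$. The sample covariance of $2N$ or more independent Gaussian snapshots then has $\kappa=O(\kappa_0)$, except with probability exponentially small in $N$ [15]. This holds however strong the sources are.

When the dynamic range is bounded, the directions nearly decouple and a simpler method applies.

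\medskip\noindent\textbf{RCE SUBBAND ALGORITHM}
\begin{enumerate}
\item Express $R$ in the discrete Fourier basis. Divide the frequencies into bands of $(\chi/\eps)^{O(1)}$ bins.
\item Fit each diagonal block by exhaustive search, using a small noise floor and sources located inside that band.
\item Return the covariance of all these sources together, plus the noise floor.
\end{enumerate}

\begin{theorem}\label{sub}
For every $R\succ0$ and $0<\eps<1$, the subband algorithm returns $\hat T\in\cT$ with $D(\hat T)\le D_*+\eps N$ in time $b^{O(1)}\exp\{(\chi/\eps)^{O(1)}\}$. For bounded $\chi$ it thus attains error $O(N/\log^cN)$ in polynomial time, for an absolute constant $c>0$.
\end{theorem}

Both running times are exponential in a power of $1/\eps$. The next result shows that this is necessary under the Exponential Time Hypothesis (ETH), which asserts that 3-SAT has no subexponential algorithm [16]. The difficult data are small perturbations of white noise whose power is reduced by 3 dB at the two ends of the array.

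\begin{theorem}\label{hard}
Fix $\eta,\delta>0$. Allow only real $R$ within $\eta$, in spectral norm, of a matrix $\diag(\frac12I_m,I_{N-2m},\frac12I_m)$. It is NP-hard to find $T\in\cT$ with $D(T)\le D_*+N^{1-\delta}$. Under ETH there are also absolute constants $C,c>0$ such that:
\begin{enumerate}
\item[(a)] no polynomial time algorithm attains additive error $N/\log^CN$;
\item[(b)] no algorithm attains additive error $\eps N$, or the factor $1+\eps$, for all $\eps$ in time $b^{O(1)}\exp\{\eps^{-c}\log^{O(1)}N\}$.
\end{enumerate}
\end{theorem}

These matrices have condition number arbitrarily close to 2. So for each fixed bound $\chi>2$, Theorems \ref{sub} and \ref{hard} determine the best polynomial time error under ETH, up to the exponent of $\log N$.

\section{Conclusion}

The Toeplitz likelihood is hard to maximize exactly even on very well conditioned data. Under bounded mismatch and polynomial dynamic range, however, the minimum RCE can be approximated to any fixed relative accuracy in quasi-polynomial time. Under bounded dynamic range, any fixed accuracy per sensor takes polynomial time. The guarantees concern the objective value, and do not say that $\hat T$ is close to $T_*$. The exponents are large, so the algorithms are not yet practical. We have not determined whether Theorem \ref{main} can be made polynomial in $N$, or whether $\kappa$ can be removed from its exponent.

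\appendix

\section{Two Properties of Toeplitz Matrices}

Every positive semidefinite Toeplitz matrix equals $T(\mu)=\int a(\theta)a(\theta)^H\,d\mu(\theta)$ for some measure $\mu\ge0$ [14]. Divide the circle into the $N$ closed \emph{cells} $[2\pi k/N,2\pi(k+1)/N]$. The first lemma removes the large eigenvalues of such a matrix, however large they are.

\begin{lemma}\label{heavy}
Suppose $T(\mu)$ has at most $r$ eigenvalues above $M>0$. Call a cell heavy if its mass exceeds $20M$, and let $\mu_h$ be the restriction of $\mu$ to the heavy cells. Then $\|T(\mu-\mu_h)\|=O(M)$. Moreover, the eigenvalues of $T_h=T(\mu_h)$, in decreasing order and continued by zeros, satisfy $\lambda_{i+s}\le\lambda_i/4$ for all $i$, with $s=O(r)$.
\end{lemma}

\begin{proof}
Let $f(\theta)=a(\theta)^Hx$. On each cell, $\sup|f|^2\le\frac N{2\pi}\int|f|^2+2\int|ff'|$. By Parseval's identity these bounds sum to $O(\|x\|^2)$; this is Gallagher's large sieve argument. So a measure $\nu$ with all cell masses at most $20M$ has $\|T(\nu)\|=O(M)$. This proves the first claim.

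Let there be $k$ heavy cells. In each, take a closed half of mass above $10M$ and scale its mass down to $5M$. The sum $\nu$ of these measures satisfies $\nu\le\mu$, $\|T(\nu)\|=O(M)$ and $\tr T(\nu)=5kM$. Within a half cell $|a(\theta)^Ha(\theta')|\ge2/\pi$. Hence
\[
(100/\pi^2)\,kM^2\le\|T(\nu)\|_F^2\le O(rM^2)+M\cdot5kM ,
\]
and so $k=O(r)$.

Let $\theta_1,\dots,\theta_k$ be the centers of the heavy cells, and put
\[
w(\theta)=\frac{11}{N^2}\sum_{j=1}^k\bigl|1-(1-1/N)e^{i(\theta-\theta_j)}\bigr|^{-2},\qquad T_w=\frac N{2\pi}\int w\,aa^H d\theta .
\]
Then $w\ge1$ on the heavy cells. Also $\tr T_w\le11k$, so at most $22k$ eigenvalues of $T_w$ exceed $1/2$. In the variable $z=e^{-i\theta}$, the function $w$ is rational, has $2k$ simple poles, and vanishes at infinity. If $x(z)=\sum x_tz^t$ vanishes at these poles, then $wx$ is a polynomial of degree less than $N$, with coefficient vector $T_wx$. For such $x$,
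\[
x^HT_hx\le(T_wx)^HT_h(T_wx).
\]
Require also that $x$ be orthogonal to the eigenvectors of $T_w$ with eigenvalue above $1/2$, and that $T_wx$ be orthogonal to the first $i-1$ eigenvectors of $T_h$. The right side is then at most $\lambda_i\|x\|^2/4$. We have imposed at most $24k+i-1$ linear conditions, so the minimax principle gives the claim with $s=24k$.
\end{proof}

The second lemma is a form of a classical fact about indefinite inner products (see [17]). We include the proof.

\begin{lemma}\label{indef}
A nonsingular Hermitian Toeplitz matrix $S$ with $r$ negative eigenvalues equals $T(\mu)+S_-$, where $\mu\ge0$ and $\rank S_-\le3r$.
\end{lemma}

\begin{proof}
Give $\mathbb C^N$ the form $y^HSx$. The shift $e_t\mapsto e_{t+1}$, $0\le t<N-1$, is an isometry between two subspaces. By Witt's theorem it extends to an isometry $U$ of the whole space. Since $e_0$ is cyclic, $U$ has one Jordan block for each eigenvalue.

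The root subspaces $E_\lambda$ and $E_{\lambda'}$ are orthogonal unless $\lambda\bar\lambda'=1$. The space is therefore an orthogonal sum of nondegenerate summands of two kinds. A summand $E_\lambda+E_{1/\bar\lambda}$ with $|\lambda|\ne1$ is the sum of two neutral subspaces, so half its squares are negative. A summand $E_\lambda$ with $|\lambda|=1$ and dimension $d$ contains the neutral subspace $(U-\lambda)^{\lceil d/2\rceil}E_\lambda$, so it has at least $\lfloor d/2\rfloor$ negative squares. Thus the summands that are not positive definite have total dimension at most $3r$.

Let $\Pi$ project along them onto the remaining summands. Then $\Pi^HS\Pi\succeq0$, and this matrix is Toeplitz because $\Pi$ commutes with $U$. The difference $S_-=(I-\Pi)^HS(I-\Pi)$ has rank at most $3r$.
\end{proof}

\section{Derivation of the Pole Sweep Algorithm}

It is enough to obtain the factor $1+O(\eps)$. Put $t=D_*$. If $t\le0.1$, the eigenvalues of $T_*^{-1}R$ lie in $[0.6,1.6]$. Then $T_*$ is well inside the convex region of step 4, and the ellipsoid method [13] gives exponentially small error in polynomial time. This suffices, because either $R$ is Toeplitz and is returned unchanged, or $t\ge2^{-b^{O(1)}}$. From now on assume $t>0.1$.

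Put $L=1+\log(N\chi/\eps)$ and $\Omega=2\kappa L/\eps$. Call a quantity \emph{moderate} if its size is at most $e^{O(L)}$. Call an error \emph{tiny} if it can be made smaller than $e^{-CL}$, for any desired constant $C$, by adjusting the constants of the step in which it arises. Tiny errors are absorbed in $\eps t$. Irrational quantities need only be computed to within tiny errors.

\subsection*{A nearly optimal matrix with a floor}

We first show that some $T_1\in\cT$ satisfies
\begin{equation}\label{floor}
D(T_1)\le(1+O(\eps))t,\qquad T_1\succeq\Omega^{-O(1)}T_0,\qquad T_1\succeq I/(2N).
\end{equation}
Adding a multiple of $T_0$ to $T_*$ could cost an amount proportional to $N$, which may be far larger than $t$. We use a correction of nearly low rank instead.

Choose $c\in[\eps/(8L),\eps/(4L)]$ so that $S=T_*-cT_0$ is nonsingular. Since $S\succeq T_*-cR$, it has $r_-\le t/g(1/c)=O(ct)$ negative eigenvalues. Write $S=T(\mu)+S_-$ by Lemma \ref{indef}. At most $t/g(1/2)$ eigenvalues of $T_*$ exceed $2\chi$, so $O(t)$ eigenvalues of $T(\mu)$ do. Apply Lemma \ref{heavy} with $M=2\chi$, and set
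\[
T'=cT_0+T(\mu-\mu_h)=T_*-S_--T_h .
\]
This Toeplitz matrix has three properties:
\begin{enumerate}
\item[(i)] $cT_0\preceq T'\preceq O(\chi)I$;
\item[(ii)] $T'-T_*$ has $O(r_-)$ positive eigenvalues;
\item[(iii)] $T'-T_*$ has rank $O(tL)$ up to a tiny error, by the geometric decay in Lemma \ref{heavy}.
\end{enumerate}
In the real case, replace $T'$ by its entrywise real part. This preserves all three.

The inverses of $T'$ and $T_*$ are moderate. By (iii), all but $O(tL)$ eigenvalues of $R^{1/2}(T'^{-1}-T_*^{-1})R^{1/2}$ are tiny. By (i), none exceeds $\kappa/c$. Its trace is therefore at most $O(tL\kappa/c)$.

Let $T_1=(1-s)T_*+sT'$ with $s=\eps c/(\kappa L)$. Convexity of the matrix inverse gives $\tr(T_1^{-1}R)\le\tr(T_*^{-1}R)+O(\eps t)$. By (i), (ii) and (\ref{basic}), only $O(r_-)$ eigenvalues of $T_*^{-1}T_1$ exceed 1, and each is $O(N\chi)$. Hence
\[
\log|T_1|-\log|T_*|\le O(r_-L)=O(\eps t).
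\]
Since $T_1\succeq scT_0$ and $T_1\succeq T_*/2$, this proves (\ref{floor}).

\subsection*{Poles and beams}

We use the following standard facts about autoregressions and orthogonal polynomials [14]. Let $v(z)=(1,z,\dots,z^{N-1})^T$. The positive definite Toeplitz matrices are exactly the matrices $\frac1{2\pi}\int vv^H|\psi|^{-2}d\theta$, integrated over $z=e^{i\theta}$, where
\[
\psi(z)=\alpha\prod_{j=1}^{N-1}(1-\bar z_jz),\qquad\alpha>0,\quad|z_j|<1 .
\]
The matrix is real exactly when the multiset of poles $z_j$ is closed under conjugation. With $\phi(z)=z^N\overline{\psi(1/\bar z)}$, the determinant and Christoffel--Darboux formulas are
\begin{align}
\log|T|&=-2N\log\alpha-\sum_{j,l}\log(1-\bar z_jz_l)\ \ge\ -2N\log\alpha,\label{det}\\
v(z)^HT^{-1}v(w)&=\frac{\overline{\psi(z)}\psi(w)-\overline{\phi(z)}\phi(w)}{1-\bar zw}.\label{cd}
\end{align}

The coefficient vector of $\psi$ has squared norm at most $\|T^{-1}\|$. For $T_1$ this gives $|\psi|\le\sqrt2N$ on the closed disc. By (\ref{det}) and $\log|T_1|\le O(NL)$, the number $1/\alpha$ is also moderate.

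Multiply all poles of $T_1$ by $1-\eta$, where $\eta$ is tiny. By (\ref{cd}) the entries of $T^{-1}$ are quadratic in the coefficients of $\psi$, so their change is tiny. Since $|1-ru|\ge\sqrt r\,|1-u|$ for $|u|\le1$ and $0\le r\le1$, the value (\ref{det}) rises by at most $O(N^2\eta)$. Next round the poles toward zero, and round $\alpha$, on grids of mesh $\eta^2$. Each factor $1-\bar z_jw$ with $|w|\le1$ changes by a relative amount $O(\eta)$. We obtain $T_2\in\cT$ such that $T_2^{-1}-T_1^{-1}$ is tiny, $F(T_2)\le F(T_1)+\text{tiny}$, and $|\psi|\le2N$. From now on $\eta$ is fixed, and $1/\eta$ counts as moderate.

Let $\psi_0,\phi_0$ belong to $T_0$. The Blaschke product $\phi_0/\psi_0$ equals 1 at $N$ distinct points $\zeta_k$ of the unit circle, which we call \emph{nodes}. By (\ref{cd}), the vectors $v(\zeta_k)$ are orthogonal with respect to $T_0^{-1}$. Since $T_0$ has moderate condition number, $1/|\zeta_k-\zeta_l|$ is moderate for $k\ne l$.

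Let $G$ have columns $\sqrt{p_k}\,v(\zeta_k)$, normalized so that $G^HT_0^{-1}G=I$. Put
\[
A=G^{-1}RG^{-H},\qquad Y=A^{-1},\qquad X=G^HT^{-1}G .
\]
Then $I\preceq A\preceq\kappa I$ and $\tr(T^{-1}R)=\tr(AX)$. By (\ref{floor}), the eigenvalues of $T_1^{-1}R$ are at most $\Omega^{O(1)}$. So (\ref{g}) shows that the matrix $X_2$ belonging to $T_2$ satisfies
\begin{equation}\label{close}
\|X_2-Y\|_F^2\le\Omega^{O(1)}t .
\end{equation}
Call $T\in\cT$ \emph{admissible} if its gain and poles lie on the grids and $|\psi(\zeta_k)|\le4N$ for all $k$. Here the gain grid covers the moderate range found above, and the pole grid covers the disc of radius $1-\eta$. For admissible $T$ the matrix $X$ is moderate.

\subsection*{Blocks of low rank}

The nodes and the points of the pole grid are the \emph{sites}. Sort them by argument and halve the list recursively, to depth $O(L)$. Each halving defines two \emph{blocks}, with rows in one half and columns in the other. The blocks partition the off-diagonal entries of any matrix indexed by sites or by nodes.

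Consider the kernels $K_1(z,w)=\log(1-\bar zw)$ and $K_2(z,w)=1/(1-\bar zw)$. We claim that each of their blocks has rank at most $k_0=O(L^3)$, up to a tiny error.

In a block, $z$ lies in a closed sector and $w$ in the closure of its complement. Let $d(z)$ be the distance from $z$ to the nearer of the two points where the bounding rays meet the circle. Up to a constant factor, $|1-\bar zw|$ is at least $1-|z||w|$ plus the angle between $z$ and $w$. Hence $|1-\bar zw|\ge c_0\max(d(z),d(w))$ for an absolute $c_0>0$. For all but at most two sites, $1/d$ is moderate. The sites can therefore be partitioned into $O(L)$ sets, each of diameter at most $c_0/8$ times its smallest value of $d$. On a product of two such sets within the block, $1-\bar zw$ varies by at most a quarter of its size. Taylor's theorem approximates either kernel there by a polynomial of degree $O(L)$ in $\bar zw$, which has rank $O(L)$. Summing over $O(L^2)$ products proves the claim.

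In the real case we sort by $|\arg z|$ and keep conjugate grid points adjacent. Each block then consists of four blocks of the kind just treated, and the claim still holds.

Let $Z=\diag(\zeta_k)$. Off the diagonal, any matrix $W$ indexed by nodes is the entrywise product of $K_2$ with $W-Z^HWZ$. So for moderate $W$,
\begin{equation}\label{disp}
\rank(ZW-WZ)\le j\ \Longrightarrow\ \text{each block of $W$ has rank at most $jk_0$, up to a tiny error.}
\end{equation}
By (\ref{cd}) this applies to every admissible $X$, with $j=2$.

\subsection*{The truncated objective}

Form $\tilde Y$ from $Y$ by replacing each block with its best approximation of rank $2k_0$. Form $\tilde A$ from $A$ in the same way, with a rank $k$ chosen below. Both keep their diagonals and are taken Hermitian. Let $\|\cdot\|_o$ be the Frobenius norm of the off-diagonal part. By (\ref{disp}), $\|Y-\tilde Y\|_o\le\|Y-X_2\|_o+\text{tiny}$. Hence, for a known $\Lambda=\Omega^{O(1)}$,
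\begin{equation}\label{pen}
\|X_2-\tilde Y\|_o^2\le\Lambda t .
\end{equation}

To control the blocks of $A$, take $d=O(L)$ and
\[
r(x)=\sum_{j=1}^d\kappa(1+\kappa x)^{-j}=\frac{1-(1+\kappa x)^{-d}}x .
\]
Since $Y\succeq I/\kappa$, the error $r(Y)-A$ is tiny. The function $r$ has Lipschitz constant at most $\kappa^2d^2$ on $[0,\infty)$, and therefore also on positive semidefinite matrices in the Frobenius norm. After enlarging $\Lambda$, (\ref{close}) gives $\|r(X_2)-A\|_F^2\le\Lambda t$.

The commutator of $Z$ with $W=(I+\kappa X_2)^{-1}$ has a range $E$ of dimension at most 2. The commutator of $Z$ with $r(X_2)$ has range inside $E+WE+\dots+W^{d-1}E$. So (\ref{disp}) applies to $r(X_2)$ with $j=2d$. For $k\ge4dk_0$, the singular values of the blocks $A_B$ thus satisfy
\[
\sum_B\sigma_{k+1}(A_B)^2\le\frac2k\sum_B\sum_{i>2dk_0}\sigma_i(A_B)^2=O(\Lambda t/k).
\]

For admissible $T$, each block of $X-\tilde Y$ has rank at most $4k_0$, up to a tiny error. Take $\gamma=\eps/\Lambda$ and $k=4dk_0+\lceil k_0/\gamma^2\rceil=\Omega^{O(1)}$. Then
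\begin{align}
\bigl|\tr\{(A-\tilde A)(X-\tilde Y)\}\bigr|
&\le\sum_B2\sqrt{k_0}\,\sigma_{k+1}(A_B)\,\|(X-\tilde Y)_B\|_F+\text{tiny}\notag\\
&\le\gamma\|X-\tilde Y\|_o^2+O(\eps t).\label{err}
\end{align}
Define
\[
\tilde F(T)=\log|T|+\tr(\tilde AX)+\tr\{(A-\tilde A)\tilde Y\}+\gamma\|X-\tilde Y\|_o^2 .
\]
By (\ref{err}), $F(T)\le\tilde F(T)+O(\eps t)$ for every admissible $T$. By (\ref{pen}) and (\ref{err}), $\tilde F(T_2)\le F(T_2)+O(\eps t)$. It remains to find an admissible $\hat T$ with $\tilde F(\hat T)\le\tilde F(T_2)+\text{tiny}$. Note that $\tilde F$ is defined without knowledge of $t$ or $T_2$.

\subsection*{The sweep}

Say that a matrix indexed by sites has \emph{width} $w$ if it is a sum of terms $xy^T$ with the following properties. The vectors $x$ and $y$ are moderate, both vanish outside some interval of the sorted list, and no site lies in more than $w$ of these intervals. Singular value decompositions of the blocks show that $\tilde A$, $\tilde Y$ and, up to tiny errors, $K_1$ and $K_2$ have width $\Omega^{O(1)}$. Undefined entries are set to zero. Under an entrywise product, widths at most multiply.

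Try each value of $\alpha$. Give each grid point $z$ a variable $n_z$, its multiplicity as a pole, with $\sum n_z=N-1$. In the real case require $n_z=n_{\bar z}$. Give each node two variables $u_l,u_l'$, drawn from a grid of tiny mesh and moderate range. Require $\alpha|e^{u_l}|\le3N$ and, to a tiny tolerance,
\begin{equation}\label{con}
u_l=\sum_zn_zK_1(z,\zeta_l),\qquad u_l'=\sum_zn_zK_2(z,\zeta_l).
\end{equation}
Every solution describes an admissible matrix, and $T_2$ gives a solution. Up to tiny errors,
\[
\psi(\zeta_l)=\alpha e^{u_l},\qquad\phi(\zeta_l)=\zeta_l^N\overline{\psi(\zeta_l)},\qquad X_{ll}=p_l|\psi(\zeta_l)|^2(2\operatorname{Re}u_l'-N+2),
\]
where the last formula is the diagonal limit of (\ref{cd}). Substitute these formulas, (\ref{det}) and (\ref{cd}) into $\tilde F$. Up to a tiny error, the result is a constant plus the real part of $O(1)$ forms $f^TMf'$. Each $M$ has width $\Omega^{O(1)}$. The entries of $f$ and $f'$ at a site are moderate functions of the variables at that site alone.

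Now choose the variables one site at a time. For every term $xy^T$ whose interval contains the current site, the state stores the partial sums of its inner products with $f$, $f'$ or $(n_z)$, each summand being rounded to a tiny mesh. It also stores a guess of their final values, made when the interval opens. Finally it stores the running pole count and the previous multiplicity.

The guesses suffice to test (\ref{con}) at the current site. When an interval closes, its guesses are checked and its contribution is added to the cost. There are $\exp(\Omega^{O(1)})$ states, and a shortest path through them gives the required gain and poles. These are rational, so (\ref{cd}) gives $\hat T$ exactly. This proves Theorem \ref{main}.

\section{Derivation of the Subband Algorithm}

It is enough to obtain error $O(\eps N)$. Here let $\Omega=\chi/\eps$, which we may assume is large, and put $h=\lceil\Omega^6\rceil$ and $m=h^5$. For $X\succeq0$ let $f(X)=F(\eps I+X)$. We use two bounds for $X,X'\succeq0$.
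\begin{enumerate}
\item[(i)] The function $f$, and its trace term alone, change by at most $\Omega^2\|X-X'\|_1$. This follows by bounding the gradient.
\item[(ii)] If $X-X'$ has rank $j$, the trace terms differ by at most $j\Omega$. The log determinants differ by at most $j\log(1+\|X-X'\|/\eps)$.
\end{enumerate}

\subsection*{Removing heavy cells}

By (\ref{basic}), $f(T_*)\le F(T_*)+\eps N$ and $\log|I+T_*/\eps|\le N\Omega$. So $T_*=T(\mu)$ has at most $N\Omega/h$ eigenvalues above $e^h$. Apply Lemma \ref{heavy} with $M=e^h$, giving $s=O(N\Omega/h)$. Suppose $T_h\ne0$, and let it have $j$ eigenvalues above $\eps$. Their geometric growth gives
\[
N\Omega\ge\log|I+T_h/\eps|\ge\sum_{i=1}^j\lfloor(j-i)/s\rfloor\log4 .
\]
Hence $j=O(s+\sqrt{sN\Omega})=O(N\Omega/\sqrt h)$. The other eigenvalues sum to $O(s\eps)$. Deleting $T_h$ lowers the determinant. By (i) and (ii), it raises the trace term by $O((j+s)\Omega)=O(\eps N)$. Thus some $\mu$ with all cell masses at most $20e^h$ has $f(T(\mu))\le F(T_*)+O(\eps N)$.

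\subsection*{Decoupling the bands}

Let $\theta_k$ be the cell centers and $\zeta_k=e^{i\theta_k}$. The vectors $a(\theta_k)$ form an orthonormal basis. If $N<m^2$, use a single band, and no decoupling is needed. Otherwise group the cells, symmetrically about $\theta=0$, into bands of $m$ to $3m$ consecutive cells. Let $\Pi_j$ project onto the basis vectors of band $j$. Let $\mu_j$ be any measure on that band with mass at most $M_1=20m^2e^h$.

Let $z=e^{i\theta}$ lie in the band and let $z_0$ be its center. For a cell $k$ outside the band,
\[
a(\theta_k)^Ha(\theta)=\frac{(1+z^N)\zeta_k}{N(\zeta_k-z)},\qquad
\frac1{\zeta_k-z}=\sum_{l<d}\frac{(z-z_0)^l}{(\zeta_k-z_0)^{l+1}}+\Bigl(\frac{z-z_0}{\zeta_k-z_0}\Bigr)^d\frac1{\zeta_k-z}.
\]
If the cell is more than $\sqrt m$ cells from the band, the ratio in parentheses has modulus at most $1-c_0/\sqrt m$, for an absolute $c_0>0$. A suitable $d=O(h\sqrt m)$ therefore gives
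\[
a(\theta)=\Pi_ja(\theta)+y(\theta)+e(\theta),\qquad\|e(\theta)\|\le1/(3M_1).
\]
Here $y(\theta)$ lies in a fixed space of dimension $O(h\sqrt m)$, which includes the coordinates of the nearby cells.

Dropping $e$ changes $T(\mu_j)$ by at most 1 in trace norm. Then dropping $y$ is a change of rank $O(h\sqrt m)$ and norm $O(M_1)$. All the matrices involved are positive semidefinite. Treating the bands one at a time, (i) and (ii) give
\begin{equation}\label{split}
\Bigl|f\Bigl(\sum_jT(\mu_j)\Bigr)-\sum_jf_j(\mu_j)\Bigr|=O\Bigl(\frac Nm\,h^2\sqrt m\Bigr)=O(\eps N).
\end{equation}
Here $f_j(\mu_j)=\log|\eps I+B_j|+\tr\{(\eps I+B_j)^{-1}R_j\}$, where $B_j$ and $R_j$ are the diagonal blocks of $T(\mu_j)$ and $R$ for band $j$.

\subsection*{The search}

By Carath\'eodory's convex hull theorem, every possible $B_j$ arises from at most $m^4+1$ atoms. Round their weights down, and round the numbers $N\theta/2\pi$, to multiples of $1/\lceil e^{3h}\rceil$. By (i) this changes $f_j$ by at most $\eps$. So a search through $\exp(\Omega^{O(1)})$ candidates minimizes $f_j$ to within $O(\eps)$.

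In the real case the optimal $\mu$ may be taken symmetric, with boundary atoms shared equally between bands. We then use reflected solutions in reflected bands, and symmetric measures in a band that is its own reflection.

Apply (\ref{split}) to the nearly optimal $\mu$ and to the measures $\hat\mu_j$ found by the search. It shows that $\hat T=\eps I+\sum_jT(\hat\mu_j)$ has $F(\hat T)\le F(T_*)+O(\eps N)$. Rounding its lags to sufficiently accurate rationals proves Theorem \ref{sub}.

\section{Derivation of the Lower Bound}

The likelihood for a correlation coefficient with known variances can have two modes (see [7]). We let the middle of the array fix the variances, and encode a coloring problem in the correlations between its two ends.

\subsection*{A quartic problem}

Take a connected graph with $\nu$ vertices and edges in total, where $\nu$ is large. Deciding 3-colorability is NP-hard, and under ETH it cannot be done in time $2^{o(\nu)}$ [16]. Give each vertex and edge a complex variable $u_a$. Let $h(x)=\max_{|y|\le2}(xy-y^2/2)$, and put
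\[
E(u)=\sum_a\{h(|u_a|^2)-|u_a|^2+\tfrac12\}+\sum_{e=\{a,c\}}|u_a+u_c+u_e|^2 .
\]
A 3-coloring gives $E=0$, using cube roots of unity.

Conversely, suppose $E<s^2/2$ with $s=1/(20\nu)$. Then every $|u_a|$ is within $s$ of 1. After normalizing the variables, each edge sum has modulus below $4s$. So the angle between adjacent vertices is within $6s$ of $2\pi/3$. Rotate one vertex to 1 and follow a spanning tree. Every vertex is then within $0.3$ radians of a cube root of unity, and these roots form a proper coloring.

Take $1\le J\le2^\nu$ and $n=2J\nu+1$. Place $J$ consecutive copies of the graph on the indices $1,\dots,J\nu$, their mirror images on the negative indices, and an isolated variable at 0. Let $E$ now denote the total, and write its edge terms as $u^H\Psi u$. If the graph is colorable, some $u$ with $|u_a|=1$ and $u_{-a}=\bar u_a$ has $u^H\Psi u=0$. If not, $E\ge\gamma n$ everywhere, where $\gamma=1/(1600\nu^3)$.

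Put $q=1-\gamma/100$, $\rho=q^{1/n}$ and $\omega=e^{2\pi i/n}$. Let $\Phi$ have columns $f_a=n^{-1/2}((\rho\omega^a)^t)_{0\le t<n}$. Its singular values lie in $[q,1]$. The $f_a$ are eigenvectors, with distinct eigenvalues, of the shift $Zx=(x_1,\dots,x_{n-1},qx_0)^T$. Thus $ZC=CZ^T$ holds exactly when $C=\Phi\diag(u)\Phi^T$ for some $u$. Define
\[
G_{ac}=f_a^T\bar f_c=\frac{1-q^2}{n(1-\rho^2\omega^{a-c})},\qquad M_{ca}=\frac{(I-\Psi)_{ca}}{G_{ac}},\qquad\Delta=\Phi^{-H}M\Phi^{-1}.
\]
Then $\tr(\Delta CC^H)=u^H(I-\Psi)u$. The mirror symmetry makes $\Delta$ real symmetric. Since $\Psi$ has bandwidth below $\nu$ and row sums $O(\nu)$, we have $\|\Delta\|\le d$ for some $1\le d=O(\nu^5)$.

Put $\mathcal E(X)=\tr h(X)-\tr(\Delta X)$. If the graph is colorable, we get a real $C$ with $\|C\|\le1$ and $\mathcal E(CC^H)\le-n/2$. Suppose it is not, and put $u'=q^2u$. The sorted eigenvalues of $CC^H$ dominate the sorted $|u_a'|^2$. Also $h(x)\ge2x-2$ gives $\|u'\|^2\le E(u')+3n/2$. Hence, whenever $ZC=CZ^T$,
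\begin{equation}\label{no}
\mathcal E(CC^H)\ge E(u')-n/2-(q^{-4}-1)\|u'\|^2\ge(\gamma-1)n/2 .
\end{equation}

\subsection*{The data}

Let $\tau=\nu^{-100}$, $\ell=\nu^5$, $m=\ell n$, $B=(\ell/\tau^3)^4$ and $N=Bm$. Let $V=v_0(1,q,\dots,q^{\ell-1})^T\otimes I_n$, with $v_0>0$ chosen so that $V^TV=I$. Then $v_0^{-2}=O(\nu^3)$. Put $Q=I-VV^T$ and
\[
R_1=\tfrac12(I+\sqrt\tau\,Q-\tau V\Delta V^T).
\]
List the last $m$ sensors in reverse order, and let $R=\diag(R_1,I,R_1)$. For large $\nu$ this matrix has the form required in Theorem \ref{hard}.

The covariance of the two ends under a Hermitian Toeplitz $T$ has the form
\[
T_e=\begin{pmatrix}A&K\\ \bar K&\bar A\end{pmatrix},\qquad K=K^T\text{ Hankel}.
\]
For any positive definite matrix of this form, the inverse has diagonal blocks $S$ and $\bar S$. Let $F_e$ be the objective for the data $\diag(R_1,R_1)$, and put $X=V^T(S-I)V$. Since $|T_e|=|A|/|S|$,
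\begin{equation}\label{edge}
F_e(T_e)-F_e(I)=\log|A|+\tr g(S)+\sqrt\tau\tr\{Q(S-I)\}-\tau\tr(\Delta X).
\end{equation}

\subsection*{Colorable graphs}

Take $A=I$ and $K=\sqrt\tau\,VCV^T$, with $C$ as above. This $K$ is real and Hankel, and $|K_{st}|\le\rho^{s+t}$. Here $S=(I-K^2)^{-1}$, so (\ref{edge}) equals $\tau^2\mathcal E(CC^H)+O(\tau^3dn)$. Delete the entries with $s+t\ge m$. Their trace norm is at most $m^2q^\ell\le\tau^3$. The identity matrix with the remaining entries placed in its two corners is real Toeplitz. Therefore
\begin{equation}\label{yes}
F(T_*)-F(I)\le-\tau^2n/2+O(\tau^3dn).
\end{equation}

\subsection*{Graphs that are not colorable}

Let $T$ be optimal among Hermitian Toeplitz matrices. Then $D(T)\le D(I)\le2m$. Cross entropy does not increase on passing to marginals. Applied to the two ends, this gives
\[
F_e(T_e)-F_e(I)\le F(T)-F(I)\le0,\qquad\tr T_e^{-1}=O(m).
\]
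Applied to the middle sensors, it shows that the positive part of $I-T_{\rm mid}$ has squared Frobenius norm at most $4m$, since $g(1/x)\ge(1-x)^2/2$ for $x\le1$. One of its $B-2$ diagonal blocks, say $Y_0$, thus has trace $O(m/\sqrt B)$. Each diagonal block of $T_{\rm mid}$ equals $A$, so $A+Y_0\succeq I$.

Replace $A$ by $A+B^{-1/4}I+Y_0$ in $T_e$. The trace term decreases. Adding the two terms in turn raises the log determinant by $O(mB^{-1/4})=O(\tau^3n)$. We may therefore assume that $A\succeq I$ and that (\ref{edge}) is at most $F(T)-F(I)+O(\tau^3n)$.

Put $Y=I-A^{-1}\succeq0$ and $\Xi=A^{-1}K\bar S^{1/2}$. Block inversion gives $S-I=\Xi\Xi^H-Y$. Since $\log|A|\ge\tr Y$, the value (\ref{edge}) is at least
\begin{equation}\label{low}
\tfrac12\tr Y+\tr g(S)+\sqrt\tau\,\|Q\Xi\|_F^2-\tau\tr(\Delta X).
\end{equation}
Convexity and $g\ge0$ give $\tr g(S)\ge\tr g(I+X)$. Also $g(1+x)\ge yx+y+\log(1-y)$ for every $y<1$. Taking first $y=\pm2\tau d$, and then the best $y$ with $|y|\le2\tau$, gives
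\begin{equation}\label{dual}
\tr g(S)\ge2\tau d\|X\|_1-4\tau^2d^2n,\qquad\tr g(S)\ge\tau^2\tr h(X/\tau)-8\tau^3n .
\end{equation}
Put $\beta=\tau^{3/2}d^2n$. Since (\ref{low}) is at most $O(\tau^3n)$, the first inequality yields
\[
\tr Y+\tr g(S)+\|Q\Xi\|_F^2=O(\beta),\qquad\|X\|_1=O(\tau dn).
\]

We next show that $X$ is close to some $CC^H$ with $ZC=CZ^T$. Call a matrix \emph{negligible} if it is a sum of one of rank $O(\beta)$ and one of squared Frobenius norm $O(\beta)$. A negligible matrix of norm $O(1)$ has squared Frobenius norm $O(\beta)$.

The matrices $A-I$ and $\bar S^{-1/2}-I$ are negligible, with Frobenius parts of norm at most 1. To see this, put the eigenvalues of $A$ and $S$ outside $[1/2,2]$ into the low rank parts. Split $\Xi=\Xi_0+\Xi_1$, where $\Xi_1$ carries the singular values above 2. Since $\Xi\Xi^H\preceq S$, both $\|\Xi_1\|_F^2$ and $\rank\Xi_1$ are $O(\tr g(S))=O(\beta)$. From $K=A\Xi\bar S^{-1/2}$ it follows that $K-\Xi_0$ is negligible.

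As $K=K^T$, we get $\|\Xi_0-\Xi_0^T\|_F^2=O(\beta)$. Therefore both $\|Q\Xi_0\|_F^2$ and $\|\Xi_0Q\|_F^2$ are $O(\beta)$. With $C_1=V^T\Xi_0V$, the matrix $K-VC_1V^T$ is negligible, and
\[
\|X-C_1C_1^H\|_1=O(\beta),\qquad\|C_1\|_F^2=O(\tau d^2n).
\]
For $0\le j<n$, rows $j,\dots,j+n-1$ of $V$ form the matrix $v_0Z^j$. The $n\times n$ submatrices of the Hankel matrix $K$ at offsets $(j,0)$ and $(0,j)$ are equal. Hence $v_0^2(Z^jC_1-C_1(Z^T)^j)$ is negligible, and its norm is at most 4. Put
\[
C=\frac1n\sum_{j=0}^{n-1}Z^{-j}C_1(Z^T)^j .
\]
Since $Z^n=qI$, we have $ZC=CZ^T$. Since $\|Z^{-j}\|\le2$, we have $\|C-C_1\|_F=O(\nu^3\sqrt\beta)$. It follows that $\|X-CC^H\|_1=O(\tau^{5/4}\nu^{16}n)$.

The function $\mathcal E$ has Lipschitz constant at most $2+d$ in trace norm. So $\mathcal E(X/\tau)$ and $\mathcal E(CC^H/\tau)$ differ by $O(\nu^{-4}n)$. Combining (\ref{low}), the second inequality in (\ref{dual}), and (\ref{no}) for $C/\sqrt\tau$ gives
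\begin{equation}\label{final}
F(T)-F(I)\ge\tau^2n\{-\tfrac12+\tfrac\gamma2-O(\nu^{-4})\}.
\end{equation}
This bound also holds for the real optimum, which can only be larger.

\subsection*{The gap}

The bounds (\ref{yes}) and (\ref{final}) differ by at least $N\nu^{-C_0}$, where $C_0$ is absolute and does not depend on $J$. Rounding $R$ to rationals of polynomial length keeps half of this gap. Indeed, $\min F$ is monotone in $R$, and it changes by $N\log s$ when $R$ is multiplied by $s$. A solution whose error is a small fraction of the gap therefore decides colorability.

Taking $J=\nu^{\lceil(C_0+1)/\delta\rceil}$ gives NP-hardness for error $N^{1-\delta}$. Taking $J=2^{\lceil\sqrt\nu\rceil}$ makes polynomial time $2^{O(\sqrt\nu)}$, and gives (a) with $C=2C_0+1$. Finally, $D_*\le N$ on these instances, so a factor $1+\eps$ implies additive error $\eps N$. Taking $J=1$ and $\eps=\nu^{-C_0-1}$ gives (b) with $c=1/(C_0+2)$. This proves Theorem \ref{hard}.

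\begin{thebibliography}{99}\small
\bibitem{1} C.-Y. Liou and B. R. Musicus, Cross entropy approximation of structured covariance matrices, arXiv preprint, August 2006.
\bibitem{2} J. P. Burg, D. G. Luenberger and D. L. Wenger, Estimation of structured covariance matrices, \emph{Proc. IEEE} 70 (1982).
\bibitem{3} D. A. Gray, B. D. O. Anderson and P. K. Sim, Estimation of structured covariances with application to array beamforming, \emph{Circuits Systems Signal Process.} 6 (1987).
\bibitem{4} M. I. Miller and D. L. Snyder, The role of likelihood and entropy in incomplete-data problems, \emph{Proc. IEEE} 75 (1987).
\bibitem{5} A. Aubry, P. Babu, A. De Maio and R. Jyothi, New methods for MLE of Toeplitz structured covariance matrices with applications to radar problems, arXiv:2110.12176.
\bibitem{6} H. Li, P. Stoica and J. Li, Computationally efficient maximum likelihood estimation of structured covariance matrices, \emph{IEEE Trans. Signal Process.} 47 (1999).
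\bibitem{7} P. Zwiernik, C. Uhler and D. Richards, Maximum likelihood estimation for linear Gaussian covariance models, \emph{J. R. Stat. Soc. B} 79 (2017); arXiv:1408.5604.
\bibitem{8} D. Busbib and A. Wiesel, The optimization landscape of Carath\'eodory decomposition of Toeplitz covariances, arXiv:2511.01605.
\bibitem{9} L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, \emph{J. Comput. Phys.} 73 (1987).
\bibitem{10} S. Chandrasekaran, M. Gu, X. Sun, J. Xia and J. Zhu, A superfast algorithm for Toeplitz systems of linear equations, \emph{SIAM J. Matrix Anal. Appl.} 29 (2007).
\bibitem{11} A. Frieze and R. Kannan, Quick approximation to matrices and applications, \emph{Combinatorica} 19 (1999).
\bibitem{12} C. J. Geoga, Fast machine-precision spectral likelihoods for stationary time series, arXiv:2404.16583.
\bibitem{13} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
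\bibitem{14} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}, University of California Press, 1958.
\bibitem{15} K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in \emph{Handbook of the Geometry of Banach Spaces} I, North-Holland, 2001.
\bibitem{16} R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, \emph{J. Comput. System Sci.} 63 (2001).
\bibitem{17} I. Gohberg, P. Lancaster and L. Rodman, \emph{Indefinite Linear Algebra and Applications}, Birkh\"auser, 2005.
\end{thebibliography}

\end{document}
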